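# Loop crossings are irrelevant at the dilute critical point of $O(\mathfrak n)$ matrix models with weak multi-trace interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planar $O(\mathfrak n)$ multi-matrix model, $\mathfrak n=2\cos\pi\theta\in(0,2)$, when the matrices that create the loops are not Gaussian. The rigid loop model on quadrangulations is perturbed by finitely many even single-trace and multi-trace interactions with small nonnegative weights, which allow the loops to cross, touch and branch. We prove that tuning one coupling gives a critical point with string susceptibility $-\theta$, perimeter exponent $2+\theta$ and the area law of the Liouville quantum disk. If the crossing weight is positive, crossings at perimeter scale $\ell$ are suppressed by a factor of exact order $\ell^{-\theta}$, as the KPZ dimension of the four-leg operator predicts. In contrast, a positive crossing weight of any size enforces a bubble bound that the dense critical points of the rigid model violate. The proof controls the Hessian of the untruncated effective action at criticality by a convergent ribbon graph expansion.

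## 1. Introduction and motivation

Renormalization of matrix models was proposed by Brézin and Zinn-Justin [BZJ] as a way to find critical exponents of models that cannot be solved. Its functional version [EK, P1] expands in powers of the Hessian of the effective action. For several matrices with multi-trace interactions, Pérez-Sánchez [P2] determined the algebra in which these powers are taken. It has an ordinary component $\otimes$ and a component $\boxtimes$, produced by differentiating two different traces. Exponents have been extracted from truncations, and [P2] leaves the large-$N$ role of $\boxtimes$ to further study. See also [P3] for a comparison with Monte Carlo simulations.

Here we obtain exact exponents for a class of models for which no solution is known. We integrate out all matrices but one, keep every term of the resulting multi-trace action, and estimate its Hessian at the critical point. The $\boxtimes$-component turns out to determine the exponents.

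### 1.1. Crossing loops

In the usual $O(\mathfrak n)$ model, the action is quadratic in the matrices $B_1,\dots,B_{\mathfrak n}$ that create the loops. The loops are then disjoint simple curves, and the planar problem reduces to a linear equation. This underlies the solutions in [Ko, EKr, BBG]. For the rigid model of [BBG], Aïdékon, Da Silva and Hu [ADH] proved that the area of a large disk has the law found in Liouville quantum gravity [AG].

A term such as $\sum_{a,b}\operatorname{Tr}(B_aB_bB_aB_b)$ respects the $O(\mathfrak n)$ symmetry, but it destroys this reduction. The loops cross, they are no longer nested, and the $B$-integral becomes an interacting matrix field theory which is itself critical. For $\mathfrak n\ne1$, a crossing is not a local change of the weights of disjoint loops, because it changes their connectivity.

The Coulomb gas [Ni] predicts that four-leg perturbations, such as crossings and cubic anisotropy, are irrelevant at the dilute point. Jacobsen, Read and Saleur [JRS] argued that crossings destabilize the dense phase. We prove the first prediction on random planar maps near the rigid model, with the exact four-leg exponent, and a bound in the direction of the second. We know of no earlier proof of the first prediction for non-integer $\mathfrak n$, on a random or a regular planar lattice. The closest stability results known to us concern spins at high temperature on random triangulations [Ma] and the Ising model on the square lattice [GGM].

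### 1.2. On multi-trace interactions and the method

Multi-trace terms in the bare action produce touching surfaces [KH] and stuffed maps. A rigid loop model on stuffed quadrangulations is treated in [LS]. In our setting, multi-traces of unbounded order arise in any case once the $B_a$ are integrated out.

We borrow three ideas:

- the gasket decomposition and, for the rigid model, its integral equation [BBG];
- the convergence of planar skeleton expansions at small coupling [tH, Ri];
- the two-particle irreducible functional [CJT].

We add a power counting that holds at the critical point, an identity showing that $\mathfrak n$ is not renormalized, and a formulation of the planar limit as an obstacle problem. Section 2 gives the statements and Section 3 the proofs. Appendix A treats a singular integral operator.

## 2. Terminology and main statement

### 2.1. Patterns and the planar model

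- A *pattern* $\alpha$ is a nonempty cyclic word in $A$ and $B$, each occurring an even number of times, together with a partition of its $B$'s into blocks of even size. Its length is $2d_\alpha$.
- The operator $O_\alpha$ is obtained by giving each block one index $a$, summed from $1$ to $\mathfrak n$, taking the trace, and dividing by the number of rotations that preserve $\alpha$.
- We fix a finite set $\mathcal W$ of patterns. The perturbation is a polynomial $\mathcal U$ in variables $(y_\alpha)_{\alpha\in\mathcal W}$, with nonnegative coefficients and no constant term.

**Example 2.1.** The operators for a crossing, a touching, a branching and a turn are
$$O_\times=\tfrac14\sum_{a,b}\operatorname{Tr}(B_aB_bB_aB_b),\quad \tfrac12\sum_{a,b}\operatorname{Tr}(B_a^2B_b^2),\quad \tfrac14\sum_a\operatorname{Tr}B_a^4,\quad \sum_a\operatorname{Tr}(A^2B_a^2).$$

The action is
$$\frac Nt\operatorname{Tr}\Big[\frac12A^2+\frac12\sum_aB_a^2-\frac g4A^4-\frac h2\sum_aAB_aAB_a\Big]-\frac{N^2}{t^2}\,\mathcal U\Big(\big(\tfrac tNO_\alpha\big)_{\alpha\in\mathcal W}\Big).\tag{2.1}$$
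For $\mathcal U=0$ this is the rigid model. For real $\mathfrak n>0$ the model is defined by its planar expansion, as follows.

A *loop* of a ribbon graph is a connected component of its $B$-propagators, joined at the vertices according to the blocks. Give weight $t$ to each face, $\mathfrak n$ to each loop, and $g$, $h$, $w_\alpha$ to the vertices of type $A^4$, $ABAB$, $\alpha$. Members of $\mathcal W$ always count as separate types. Unrooted graphs are weighted by the inverse order of their automorphism group.

Let $\mathsf F(t;w)$ be the sum over connected planar graphs. Let $W_k(t;w)$ be the sum over those with a rooted vertex $A^{2k}$ of weight one, with $W_0=t$. The dual maps of the latter are disks of perimeter $2k$. Multi-traces join planar graphs into trees. These are summed by the least nonnegative solution $w(t)$ of
$$w=\nabla\mathcal U\big(\nabla_w\mathsf F(t;w)\big),$$
which is obtained by iteration from $0$. The disk function of (2.1) is
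$$M_k(t)=W_k(t;w(t)).$$
It is a series in $t$ with nonnegative coefficients. The exponent $V$ of $t$ is the *area*.

### 2.2. Islands

**Definition 2.2.** An *island* is a connected planar ribbon graph in which all $B$'s are contracted and no $A$ is. A single vertex without $B$'s is an island. The *perimeter* $|f|$ of a face is the number of $A$'s in it. For a sequence $M=(M_k)_{k\ge0}$, let $\mathcal F(M,w)$ be the sum over islands, with the above weights for vertices and loops and with weight $M_{|f|/2}$ for each face. Odd perimeters have weight zero.

Thus $\mathcal F$ is the planar effective interaction of $A$. For $M=M(t)$ and $w=w(t)$, put
$$\mathcal N_j(\ell)=\sum_{k_1,\dots,k_j\ge\ell}M_{k_1}\cdots M_{k_j}\frac{\partial^j\mathcal F}{\partial M_{k_1}\cdots\partial M_{k_j}}.$$
This is the weight of spheres with a distinguished island and $j$ distinguished faces of it, each of perimeter at least $2\ell$. An isolated simple loop has two faces. Hence $\mathcal N_2$ measures large loops, while $\mathcal N_3$ measures crossings and other contacts at scale $\ell$.

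Cutting one propagator of an island gives a *two-point diagram*. Its two outer faces receive weights $x^{|f|}$ and $y^{|f'|}$, and the cut loop receives no weight. Let $G(x,y)$ be the sum of these diagrams, including the bare line. Let $S(x,y)$ be the sum of the nontrivial ones in which no internal propagator borders both outer faces. Since blocks are even, the two legs always belong to the same loop. The weights therefore factorize, and
$$G=\frac1{1-S},\qquad S=hxy+\Sigma,$$
where $hxy$ is the bare $ABAB$ vertex and $\Sigma$ collects the rest.

### 2.3. The main result

**Theorem 2.3.** *Let $\mathfrak n=2\cos\pi\theta$ with $0<\theta<\frac12$. Fix $\mathcal W$ and a bound on the degree of $\mathcal U$. There is $\epsilon_0>0$ with the following property. If $h=1$ and all coefficients of $\mathcal U$ lie in $[0,\epsilon_0]$, there are $g_c,t_c,\Lambda>0$ such that, at $g=g_c$:*

1. *For some $c>0$, $M_k(t_c)\sim c\,\Lambda^{2k}k^{-2-\theta}$ as $k\to\infty$.*
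2. *For each $k\ge1$ there are $c_k',c_k''>0$ such that*
$$M_k(t_c-\tau)=M_k(t_c)-c_k'\tau+c_k''\tau^{1+\theta}+o(\tau^{1+\theta}),\qquad\tau\downarrow0.$$
*Hence $t_c$ is the radius of convergence. Under the Boltzmann law of perimeter $2k$ at $t_c$, $\mathbb P(V\ge v)$ is asymptotic to a positive multiple of $v^{-1-\theta}$.*
3. *Under these laws, $V/k^2$ converges in distribution as $k\to\infty$ to $\sigma/\mathsf G$, where $\sigma>0$ is a constant and $\mathsf G$ is a Gamma variable of shape $1+\theta$.*
4. *If the monomial $y_\times$ has a positive coefficient in $\mathcal U$, then at $t_c$, as $\ell\to\infty$,*
$$\mathcal N_2(\ell)\asymp\ell^{-4-2\theta},\qquad\mathcal N_3(\ell)\asymp\ell^{-4-3\theta}.$$

The choice $h=1$ is a normalization; see (3.1). The next statement needs no smallness.

**Proposition 2.4.** *Let $\mathfrak n,h,t>0$ and $g\ge0$, and let $y_\times$ have coefficient $w_\times>0$ in $\mathcal U$. Suppose that all $M_k=M_k(t)$ are finite, and put $\Lambda=\liminf M_k^{1/2k}$. Then*
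$$\mathsf B(x):=\sum_{k\ge0}M_k\,[y^{2k}]\,G(x,y)^2\le1/w_\times\qquad(0<x<\Lambda).$$

At a dense critical point of the rigid model, $G=1/(1-hxy)$, $h\Lambda^2=1$ and $M_k\sim c\Lambda^{2k}k^{-2+\theta}$ [BBG]. There $\mathsf B(x)\to\infty$ as $x\uparrow\Lambda$. This joint behaviour of $G$ and $M$ therefore survives no positive crossing weight. We do not determine what replaces it.

**Remark 2.5.** Part 2 says that $\gamma_{\rm str}=-\theta$, the KPZ value for central charge $1-6\theta^2/(1+\theta)$. Part 3 is the area law of the $\gamma$-quantum disk with $4/\gamma^2=1+\theta$ [AG]. The predicted gravitational dimension of the four-leg operator is $\Delta_4=1+\theta/2$ [DK]. At area $\ell^2$ it gives a factor $\ell^{2(1-\Delta_4)}=\ell^{-\theta}$, which is the ratio $\mathcal N_3/\mathcal N_2$ in Part 4.

For $\mathfrak n=1$, the theorem applies to the quartic two-matrix model of [P2] with small nonnegative $B^4$ and $ABBA$ weights and small multi-traces. It gives $\gamma_{\rm str}=-1/3$ there.

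## 3. The proof of the main statement

Section 3.1 reduces the model to an equation for one function. Sections 3.2–3.4 estimate its coefficients, given a bound on the spectral measure of $A$. Section 3.5 closes this bound and constructs the critical point. Sections 3.6 and 3.7 derive the exponents.

Throughout, $\epsilon$ is the largest coefficient of $\mathcal U$, and constants $C$ do not depend on it. We fix
$$\theta/2<\delta<\min(\theta,1/4),\qquad\lambda=\mathfrak n/2\pi.$$

### 3.1. An obstacle equation

Put $\mathcal U_h(y)=h^{-2}\mathcal U((h^{d_\alpha+1}y_\alpha)_\alpha)$. Euler's formula gives
$$M_k^{(g,h,\mathcal U_h)}(t)=h^{-k-1}M_k^{(g/h,1,\mathcal U)}(ht),\tag{3.1}$$
and the $\mathcal N_j$ change by the factor $h^{-2}$. It is therefore enough to treat $(g,h,\mathcal U_h)$ for some $h\in[\frac12,1]$. We will choose $h$ so that $\Lambda=1$. The coefficients of $\mathcal U_h$ are at most $\epsilon$.

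Write
$$c_k=4^{-k}\tbinom{2k}k,\qquad b_k(r)=2kc_kr^{2k-1},\qquad\bar f(r)=\frac1\pi\int_0^\pi f(r\cos\varphi)\,d\varphi.$$
The average of $x^{2k}$ is $c_kr^{2k}$. For functions of several variables, the bar averages each of them. We use $kc_k^2\le1/\pi$ and $kc_k^2=1/\pi+O(1/k)$.

Let $w[M]$ be the least solution of $w=\nabla\mathcal U_h(\nabla_w\mathcal F(M,w))$, and define
$$\mathcal V[M](x)=\sum_{k\ge1}x^{2k}\frac{\partial\mathcal F}{\partial M_k}(M,w[M]),\qquad\Psi[M](r)=M_0-\frac{r^2}4+\frac r2\,\bar{\mathcal V}[M]'(r).\tag{3.2}$$
Both $w[M]$ and $\mathcal V[M]$ are series in $M$ with nonnegative coefficients.

**Lemma 3.1.** *Suppose that $P_*=\Psi[M^*]$ decreases strictly on $[0,1]$ from $t_c:=M_0^*$ to $0$, and that $M_k^*=\int_0^1b_kP_*$ for $k\ge1$. Then for $0<t\le t_c$ we have $M(t)\le M^*$, $w(t)=w[M(t)]$, and*
$$M_k(t)=\int_0^1b_kP_t\quad(k\ge1),\qquad P_t:=\big(\Psi[M(t)]\big)_+.$$

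*Proof.* In a disk, the $A$-edges connected to the boundary form a bipartite map, the gasket. Successive interaction vertices along a face of the gasket are joined by $B$-propagators, so they lie in one island. The contents of that face consist of this island, with arbitrary disks in its other faces. Hence $M(t)$ is the disk function of bipartite maps with face weights $q_k=2k\,\partial_{M_k}\mathcal F(M(t),w(t))$. Cutting along the island of a marked vertex gives, in the same way, $\nabla_w\mathsf F=\nabla_w\mathcal F(M(t),w(t))$.

This system for $(M,w)$ is monotone, and the inserted disks are smaller than the original one. Induction on the number of edges, and on the iteration defining $w(t)$, shows that $(M(t),w(t))$ lies below every supersolution. In particular, $w(t)=w[M(t)]$.

The disk function of bipartite maps is $c_k\int_0^tr(s)^{2k}ds$, where $r(s)$ is the least nonnegative solution of $r^2/4=s+\frac12\sum_jq_jc_jr^{2j}$ [BBG, (3.1)–(3.2)]. This equation reads $\Psi(r)=t-s$. As $\Psi$ is convex in $r^2$, integration by parts turns the disk function into $\int_0^1b_k\Psi_+$ whenever $\Psi(1)\le0$.

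So $(M^*,w[M^*])$ is a solution for $t_c$ and a supersolution for $t\le t_c$. Thus $M(t)\le M^*$ and $\Psi[M(t)](1)\le0$, which gives the formula. ∎

### 3.2. Skeletons and power counting

Put $E_x=1-|x|$ and $\rho=\rho(x,y)=1-|xy|$, so that $\max(E_x,E_y)\le\rho\le E_x+E_y$. In Sections 3.2–3.4 we assume that $M_k=\int x^{2k}d\mu$ for an even measure $\mu$ on $[-1,1]$ with
$$\int E_x^{-2-\delta}\,d\mu(x)\le C.\tag{3.3}$$
Each face of an island then carries a variable $x$, integrated against $\mu$.

The planar map dual to an island is bipartite. We call its vertices *sites* and its faces *cells*, so that cells correspond to interaction vertices. We mark some sites or cells, or the midpoint of an edge that has no parallel edge. We always require:

**(N)** No edge has all the marks among its two endpoints.

A *lune* is an open disk bounded by two parallel edges. It is *empty* if it contains no mark. Two bigons with different pairs of endpoints meet in at most one point and cannot cross. By (N), empty lunes bounded by them are nested or disjoint. Overlapping or adjacent empty lunes with the same endpoints merge into one, again by (N). Hence the maximal empty lunes are disjoint.

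Collapsing each of them to an edge gives a *skeleton*, that is, a marked map without empty lunes. Conversely, substituting arbitrary two-point diagrams for the edges of a skeleton produces every marked island exactly once. Sums over marked islands are therefore sums over skeletons with propagator $G$.

If the only mark is a cell or an edge, the skeleton is a simple graph. This gives the equations
$$S=hxy+\mathcal T(S,w),\qquad\partial_{w_\alpha}\mathcal F=\mathcal Y_\alpha(S,w).\tag{3.4}$$
Here $\mathcal T$ sums the simple skeletons rooted at an edge, except for the bare $ABAB$ term. The root edge carries no propagator, and its endpoints carry $x$ and $y$. The series $\mathcal Y_\alpha$ sums the simple skeletons with a marked cell of type $\alpha$.

A site whose variable is not integrated is *external*. For a set $U$ of sites, let $e(U)$ be the number of propagators with both ends in $U$.

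**Lemma 3.2.** *Give each propagator an exponent $m_e\ge0$, each external site a number $a_z\ge0$, and all other sites $a_z=2+\delta$. If $\sum_{e\subset U}m_e\le\sum_{z\in U}a_z$ for every connected $U$, then*
$$\int\prod_e\rho_e^{-m_e}\prod_{z\text{ internal}}d\mu(x_z)\le C^{\#\text{sites}}\prod_{z\text{ external}}E_{x_z}^{-a_z}.$$

*Proof.* Let $U_s=\{z:E_{x_z}<e^{-s}\}$. Then
$$\log\prod_e\rho_e^{-m_e}\le\int_0^\infty\sum_{e\subset U_s}m_e\,ds\le\int_0^\infty\sum_{z\in U_s}a_z\,ds=\log\prod_zE_{x_z}^{-a_z}.$$
Now use (3.3). ∎

**Lemma 3.3.** *Let $U$ be connected, with $e(U)\ge1$, $i$ internal sites and $j$ external sites.*

*(a) Suppose that the skeleton is simple, and that its external sites are at most one site or the two ends of its root edge. Then $e(U)\le2i-1$. If $j=1$ and $i\ge2$, then $e(U)\le2i-2$.*

*(b) Suppose that there are $p$ marks, which are cells or sites, and that the external sites are the marked ones. Then $e(U)\le2i+j+p-4$.*

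*Proof.* A connected bipartite planar map with $v$ vertices, at least two edges and $d$ faces of degree two has at most $2v-4+d$ edges, by Euler's formula.

In (a), $d=0$. If both ends of the root lie in $U$, include the root edge in this count. The case of one edge is immediate.

In (b), a face of degree two of the induced map is a lune, so it contains a mark outside $U$. Thus $d\le p-j$. If $e(U)=1$, the claimed bound equals $p-j$, which is at least one by (N). ∎

The number of skeletons with $v$ cells is at most $C^v$, since they are planar maps of bounded face degree. They have $O(v)$ edges and sites, and derivatives can be placed in polynomially many ways. In a skeleton with at least two edges, every cell with two $B$'s is a lune and is therefore marked. So all unmarked cells have weights $w_\alpha$, apart from skeletons with at most one edge.

Consequently, if $|G|\le2/\rho$ and $|w|$ is below a fixed small constant, the bounds of Lemma 3.2 can be summed over skeletons. The sum gains a factor $C|w|$ if every term contains a weight $w_\alpha$. We use this without further comment.

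### 3.3. The critical propagator

Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients of a series.

**Lemma 3.4.** *For small $\epsilon$ there is $h=h[\mu]=1-O(\epsilon)$ such that $S(1,1)=1$, $\|\Sigma\|_1+|w[M]|\le C\epsilon$, and*
$$|G|\le\frac2\rho,\qquad G\,\partial_xS=\frac y{1-xy}+O(\epsilon\rho^{\delta-1}),\qquad G\,\partial_x\partial_yS=\frac1{1-xy}+O(\epsilon\rho^{\delta-2}).\tag{3.5}$$

*Proof.* Consider the symmetric series $\Sigma=\sum\Sigma_{ij}x^iy^j$ with $\Sigma_{ij}\ge0$, supported on even $i+j$, such that
$$\Sigma(1,1)\le\tfrac12,\qquad\partial_x\Sigma(1,1)\le1,\qquad\partial_x^2\Sigma(x,1)\le E_x^{\delta-1}\quad(0\le x<1).$$
They form a closed set for $\|\cdot\|_1$. Put $h=1-\Sigma(1,1)$ and $S=hxy+\Sigma$. Positivity of the coefficients gives $1-S(|x|,|y|)\ge h\rho$. Hence
$$|G|\le2/\rho,\qquad|\partial_xG|\le C\rho^{-2},\qquad|\partial_x^2G|\le C\rho^{-3}+C\rho^{-2}E_x^{\delta-1}.$$

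Define $\tilde\Sigma=\mathcal T(S,w)$ and $\tilde w=\nabla\mathcal U_h(\mathcal Y(S,w))$. By Lemma 3.3(a), one exponent $m_e$ can be raised from $1$ to $2$ with $a_x=a_y=0$. Two extra powers on edges at $x$ are allowed with $a_x=1-\delta$, because $2i+1\le(2+\delta)i+1-\delta$ for $i\ge1$. Thus $|\mathcal Y|\le C$ and
$$\tilde\Sigma(1,1)+\partial_x\tilde\Sigma(1,1)\le C|w|,\qquad\partial_x^2\tilde\Sigma(x,1)\le C|w|E_x^{\delta-1},\qquad|\tilde w|\le C_1\epsilon.\tag{3.6}$$
The map therefore preserves our set, with $w\in[0,C_1\epsilon]^{\mathcal W}$.

The identity $G_1-G_2=G_1G_2(S_1-S_2)$ also costs one extra power, and it can be majorized coefficientwise. It follows that
$$\|\tilde\Sigma_1-\tilde\Sigma_2\|_1\le C\epsilon\|S_1-S_2\|_1+C|w_1-w_2|,\qquad|\tilde w_1-\tilde w_2|\le C\epsilon\big(\|\Sigma_1-\Sigma_2\|_1+|w_1-w_2|\big).$$
The map is a contraction for the norm $\|\Sigma\|_1+\epsilon^{-1/2}|w|$, so it has a fixed point.

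At the resulting value of $h$, the actual diagram sums $(S,w[M])$ are the least solution of the same equations, by induction on the size of the diagrams. They lie below the fixed point, so they obey $|G|\le2/\rho$. This is all that the Lipschitz estimates use. Hence they coincide with the fixed point.

It remains to prove (3.5). By (3.6) and symmetry,
$$\sum_{i,j}\Sigma_{ij}(i+j)\min\big(1,(i+j)\rho\big)\le C\epsilon\rho^\delta\qquad(0<\rho\le1).$$
Put $Z=\partial_xS(1,1)=1+O(\epsilon)$. For $x,y\ge0$ this bound gives
$$1-S=Z\rho+O(\epsilon\rho^{1+\delta}),\qquad\partial_xS=Zy+O(\epsilon\rho^\delta),\qquad\partial_x\partial_yS=h+O(\epsilon\rho^{\delta-1}).$$
For the last estimate, assume $E_y\ge E_x$ and use $jy^{j-1}\le\min(j,2/\rho)$. These three estimates imply (3.5), with $Z$ cancelling in the quotient $G\,\partial_xS$. The case $x,y\le0$ follows by parity. If $xy<0$, then $1-S\ge\frac12$, $S=xy+O(\epsilon)$ and $\partial_xS=y+O(\epsilon)$, and (3.5) follows again. ∎

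### 3.4. The effective potential and its Hessian

Take $h=h[\mu]$, and write
$$\mathcal V(x)=\frac g4x^4+\mathcal V_0(x)+\mathcal V_1(x),\qquad\mathcal V_0(x)=-\mathfrak n\int\log(1-xy)\,d\mu(y).$$
The remainder $\mathcal V_1$ does not depend on $g$. Individual diagrams in $\mathcal V_1$ are as singular as $\mathcal V_0$, and could a priori change the effective value of $\mathfrak n$. The next lemma shows that they do not.

**Lemma 3.5.** *We have $|\mathcal V_1''(0)|\le C\epsilon$ and $|\mathcal V_1'''(x)|\le C\epsilon E_x^{2\delta-1}$.*

*Proof.* Let $\Phi(x,\eta)$ be the sum over simple skeletons with one external site $o$, which carries $x$. An edge $oz$ carries $\eta(x_z)$, and all other edges carry $G$. Set $\eta_x=G(x,\cdot)$. Rooting at an $A$ in $o$, or at an edge at $o$, gives respectively
$$\mathcal V'(x)=\partial_1\Phi(x,\eta_x),\qquad D_\eta\Phi(x,\eta_x)[\omega]=\mathfrak n\int S(x,y)\,\omega(y)\,d\mu(y).\tag{3.7}$$
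The second identity is (3.4). For $|x|<1$ these are convergent series with nonnegative coefficients, so they can be differentiated termwise.

Let primes denote $x$-derivatives. Let $\Phi^{(j)}$ be the $j$-th derivative of $s\mapsto\Phi(x+s,\eta_x+s\eta_x')$ at $s=0$. Differentiating (3.7) gives
$$\partial_1D_\eta\Phi[\omega]+D_\eta^2\Phi[\eta',\omega]=\mathfrak n\int S'\omega\,d\mu.$$
Taking $\omega=\eta'$ yields $\mathcal V''=\Phi^{(2)}-\mathfrak n\int S'\eta'\,d\mu$. Differentiate once more and take $\omega=\eta''$. Since $\eta'=G^2S'$ and $\eta''=2G^3S'^2+G^2S''$, we obtain
$$\mathcal V'''=\Phi^{(3)}+\mathfrak n\int(S'\eta''-S''\eta')\,d\mu=\Phi^{(3)}+2\mathfrak n\int(G\,\partial_xS)^3\,d\mu.\tag{3.8}$$
By (3.5), the last term differs from $\mathcal V_0'''$ by at most
$$C\epsilon\int\rho^{\delta-3}d\mu\le C\epsilon E_x^{2\delta-1}.$$

The terms of $\Phi$ without a weight $w_\alpha$ are $gx^4/4$ and $\mathfrak nhx\int y\,\eta\,d\mu$. They contribute $6gx$ and $0$ to $\Phi^{(3)}$. In every other term, at most three *distinct* edges at $o$ have exponent $2$. A set $U\ni o$ with $i$ other sites contains at most $\min(3,i)$ of them, since the skeleton is simple. By Lemma 3.3(a), its total exponent is at most $2i$ for $i\le2$ and at most $2i+1$ for $i\ge3$. Lemma 3.2 therefore applies with $a_o=1-2\delta$. This proves the second bound.

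Finally, (3.7) gives
$$\mathcal V_1'(x)=\mathfrak n\int y\Big(hG-\frac1{1-xy}\Big)d\mu+O(\epsilon)=O(\epsilon)$$
for complex $|x|\le\frac12$. Cauchy's estimate gives the first bound. ∎

Keeping $h$ fixed, let $\mathcal H(x,y)=\sum_{l\ge0}y^{2l}\partial_{M_l}\mathcal V(x)$ and $\mathcal K(x,y,z)=\sum_{l\ge0}z^{2l}\partial_{M_l}\mathcal H(x,y)$. In the notation of [P2], $\partial_x\partial_y\mathcal H$ is the symbol of the $\boxtimes$-component of the Hessian of the effective interaction.

Write $\mathcal F(x,y)$, $\mathcal F(x,y,z)$, $\mathcal F_\alpha(x)$, $\mathcal F_{\alpha\beta}$, and so on, for sums over islands with marked sites $x,y,z$ and marked cells of types $\alpha,\beta$. Their even parts generate the corresponding derivatives of $\mathcal F$.

**Lemma 3.6.** *The function $\partial_x\partial_y\mathcal H$ differs by $O(\epsilon\rho^{\delta-2})$ from the part of $\mathfrak n(1-xy)^{-2}$ that is odd in both variables, and $|\partial_x\mathcal H(x,0)|\le C$. The functions $\mathcal K$ and $\mathcal F(x,y,z)$, differentiated at most once in each variable, are bounded by $C(E_xE_yE_z)^{-5/3}$.*

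*Proof.* If the marked sites $x,y$ are adjacent, the edges between them cut the island into a cyclic sequence of diagrams of $S$. These islands contribute $-\mathfrak n\log(1-S)$ to $\mathcal F(x,y)$. By (3.5), the mixed derivative of this term is
$$\mathfrak n\big(G\partial_xS\cdot G\partial_yS+G\partial_x\partial_yS\big)=\frac{\mathfrak n}{(1-xy)^2}+O(\epsilon\rho^{\delta-2}).$$

In all other cases with $p=2$ or $3$ marks, (N) holds. Each derivative raises at most one exponent at its site by one; this includes $|\partial_x\partial_yG|\le C\rho^{-3}$. By Lemma 3.3(b), the total exponent in $U$ is at most $2i+2j+p-4$. There are three cases.

- *Two marks, at least one a cell.* The total is at most $2i$. Hence $\mathcal F_{\alpha\beta}$, $\mathcal F_\alpha(x)$ and $\partial_x\mathcal F_\alpha(x)$ are bounded.
- *Two nonadjacent sites.* The total is at most $2i$ unless $j=2$. In that case $i\ge1$, and it is at most $(2+\delta)i+2-\delta$. We may take $(a_x,a_y)=(2-\delta,0)$ or $(0,2-\delta)$. Every term contains a weight $w_\alpha$, so the sum is $O(\epsilon\rho^{\delta-2})$, with or without the derivatives.
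- *Three marks.* The total is at most $2i+2j-1\le2i+\frac53j$. We may take $a=\frac53$ at each marked site.

Let $\mathcal U''$ be the Hessian matrix of $\mathcal U_h$, and put
$$\Gamma=\big(1-\mathcal U''(\mathcal F_{\alpha\beta})\big)^{-1}\mathcal U''=O(\epsilon).$$
The derivatives of $w[M]$ are finite and are given by implicit differentiation. Indeed, the derivatives of the iterates defining $w[M]$ increase and are bounded by this Neumann series. Thus, up to terms independent of $x$, $\mathcal H$ is the part even in both variables of
$$\mathcal F(x,y)+\sum_{\alpha,\beta}\mathcal F_\alpha(x)\Gamma_{\alpha\beta}\mathcal F_\beta(y).$$
Similarly, $\mathcal K$ is the even part of a finite sum of products of bounded constants, factors $\mathcal F_\alpha(\cdot)$, and sums with three marks. Each variable occurs in one factor of each product. All the claims follow. ∎

### 3.5. Construction of the critical point

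From now on $u=1-r$ and $v=1-s$, and functions on $(0,1)$ are written in either variable. Since $1-r|\cos\varphi|\ge\max(u,\frac12\sin^2\varphi)$,
$$\overline{E^{-a}}(r)\le C_au^{1/2-a}\quad(a>\tfrac12),\qquad\overline{\rho^{\delta-2}}(r,s)\le C(u+v)^{\delta-1}.\tag{3.9}$$

**Proposition 3.7.** *For small $\epsilon$ there are $g>0$ and $M^*$, with $h=h[\mu]$, that satisfy (3.3) and the hypotheses of Lemma 3.1. Moreover, $P_*\sim\kappa_1u^{3/2+\theta}$ as $u\to0$, with $\kappa_1>0$.*

*Proof.* For a function $Q\ge0$, let $\mu$ be the mixture of the laws of $r\cos\varphi$ with weight $2r(1-r^2)Q(r)\,dr$. Its moments are
$$M_k=c_k\int_0^12r^{2k+1}(1-r^2)Q\,dr.$$
For $i=0,1$ put $J_i=(r\bar{\mathcal V}_i')'/4r$. By (3.2),
$$-\Psi'=2r\big(\tfrac14-\tfrac38gr^2-J_0-J_1\big).$$
We want $-\Psi'=2r(1-r^2)Q$. With $a=3g/8$, this follows from the two equations
$$Q=a+TQ+\mathcal R[Q],\qquad a+J_0[Q](1)+J_1[Q](1)=\tfrac14,\tag{3.10}$$
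where
$$TQ=\frac{J_0(1)-J_0(r)}{1-r^2},\qquad\mathcal R[Q]=\frac{J_1(1)-J_1(r)}{1-r^2}.$$

*The linear part.* We have $J_0=\frac{\mathfrak n}2\sum_{k\ge1}kc_kM_kr^{2k-2}$. Hence $Q\mapsto J_0[Q](1)$ is a bounded positive functional on $L^2(0,1)$, and $T$ has the kernel
$$0\le T(r,s)=\mathfrak n\sum_{k\ge1}kc_k^2\,\frac{1-r^{2k-2}}{1-r^2}\,s^{2k+1}(1-s^2)\le\frac{2\lambda s^5}{1-r^2s^2}.$$
Replacing $kc_k^2$ by $1/\pi$ changes the kernel by $O(1)$, so $T=\lambda/(u+v)+O(1)$.

By Hilbert's inequality, the kernel $1/(1-rs)$ has norm $\pi$ on $L^2(0,1)$. In the variable $r^2$, this shows that $T$ has norm at most $\mathfrak n/2<1$ on $L^2(r\,dr)$. Its images are bounded near $r=0$, so $(1-T)^{-1}$ is also bounded and positive on $L^2(dr)$.

Let $(a_0,Q_0)$ solve (3.10) with $J_1=0$. Then $a_0>0$ and $Q_0=a_0(1-T)^{-1}1$. Lemma A.1 gives
$$Q_0\asymp u^{\theta-1/2},\qquad(1-T)^{-1}u^{2\delta-1/2}\le CQ_0.$$

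*The nonlinear part.* The set $\mathcal Q=\{Q:Q_0/2\le Q\le2Q_0\}$ is convex and weakly compact in $L^2$. On it, (3.3) holds uniformly, by (3.9) and $\delta<\theta$. Since $|J_1'(r)|\le\sup_{[0,r]}|\bar{\mathcal V}_1'''|$, Lemma 3.5 and (3.9) give
$$|J_1(0)|\le C\epsilon,\qquad|J_1'|+|\mathcal R[Q]|\le C\epsilon u^{2\delta-1/2}.\tag{3.11}$$
For $Q\in\mathcal Q$, solve the linear system
$$\tilde Q=\tilde a+T\tilde Q+\mathcal R[Q],\qquad\tilde a+J_0[\tilde Q](1)+J_1[Q](1)=\tfrac14.$$
Then $|\tilde a-a_0|\le C\epsilon$ and $|\tilde Q-Q_0|\le C\epsilon Q_0$. In particular, $\tilde Q\in\mathcal Q$.

The map $Q\mapsto\tilde Q$ is weakly continuous. To see this, note that weak convergence in $\mathcal Q$ implies convergence of the moments, which are dominated by those of $2Q_0$. By dominated convergence, the contraction of Lemma 3.4, and hence its fixed point, varies continuously. So does $\mathcal V_1'$ in $\|\cdot\|_1$, by (3.7) and the same Lipschitz estimates. The bound (3.11) then gives continuity of $J_1(1)$ and $\mathcal R$.

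The Schauder–Tychonoff theorem now provides a solution $Q_*\in\mathcal Q$ of (3.10), with $g>0$. For its moments $M^*$ we have $\Psi(0)=M_0^*$ and $-\Psi'=2r(1-r^2)Q_*$. Thus $\Psi(1)=0$, and integration by parts gives the hypotheses of Lemma 3.1. By Lemma A.1, $u^{1/2-\theta}Q_*$ has a limit, which is positive because $Q_*\ge Q_0/2$. Integrating gives the asymptotics of $P_*$. ∎

### 3.6. The approach to the critical point

Fix these values of $g$ and $h$. Let $t=t_c-\tau$, $m=\sqrt\tau$ and $\dot P=P_*-P_t\ge0$. For an even series $F$, the increment $\dot M=M^*-M(t)$ acts by
$$\sum_k\dot M_k\,[x^{2k}]F=\tau F(0)+\int_0^1\dot P\,\bar F'.$$
The derivative of $\Psi$ at $M^*$ in this direction is therefore $\tau f+L\dot P$, where
$$f=1+\frac r2\,\partial_r\bar{\mathcal H}(r,0),\qquad L(r,s)=\frac r2\,\partial_r\partial_s\bar{\mathcal H}(r,s)\ge0.$$
By Lemma 3.6 and (3.9), $1\le f\le C$ and $|L-L_0|\le C\epsilon(u+v)^{\delta-1}$, with
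$$L_0=\mathfrak n\sum_{k\ge1}kc_k^2r^{2k}s^{2k-1}\le\frac\lambda{1-rs}.$$
Also $L_0=\lambda/(u+v)+O((u+v)^{\delta-1})$. The kernel $(u+v)^{\delta-1}$ is Hilbert–Schmidt, so
$$\|L\|_{L^2\to L^2}\le\mathfrak n/2+C\epsilon<1.$$
Lemma A.1 applies to $L$ and to its transpose. It gives
$$\psi:=(1-L)^{-1}f\sim\kappa_2u^{\theta-1/2},\qquad\psi^{(k)}:=(1-L^{\mathsf T})^{-1}b_k\sim\kappa^{(k)}u^{\theta-1/2},$$
with positive constants. Both functions are $O(u^{\theta-1/2})$ on $(0,1)$.

**Step 1: a priori bounds.** Since $\mathcal V[M]$ has nonnegative coefficients,
$$0\le\dot P\le P_*-\Psi[M(t)]\le\tau f+L\dot P.$$
Hence $\dot P\le\tau\psi$. For $\tau=0$ this shows $M(t_c)=M^*$. Laplace's method, applied to $\int b_kP_*$, then proves Part 1.

For $\tau>0$, define $e\ge0$ by
$$P_*-\Psi[M(t)]=\tau f+L\dot P-\tau e.$$
Then $e\le\psi$. By positivity of the coefficients, $\tau e$ is also bounded by half the second derivative of $\Psi$ at $M^*$ in the direction $\dot M$. We have $\dot P\le C\min(u^{3/2+\theta},m^2u^{\theta-1/2})$. Lemma 3.6 and (3.9) therefore give
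$$\tau e\le Cu^{-7/6}\Big(\tau+\int_0^1v^{-7/6}\dot P\,dv\Big)^2\le Cm^{8/3+2\theta}u^{-7/6}.$$
For a function $F$ on $(0,1)$, put $\hat F(\xi)=m^{1/2-\theta}F(u=m\xi)$, extended by zero to $\xi>1/m$. Then
$$\hat e\le C\min\big(\xi^{\theta-1/2},m^\theta\xi^{-7/6}\big).$$
Thus $\hat e\to0$ both in $L^2(0,\infty)$ and in $L^1(\xi^{\theta-1/2}d\xi)$.

**Step 2: the scaling limit.** Put $Y=\psi-\dot P/\tau\ge0$ and $o=(\psi-P_*/\tau)_+$. The equation $P_t=(\Psi[M(t)])_+$ becomes
$$Y=\max(o,\,LY+e).\tag{3.12}$$
The function $\hat o$ is supported in a fixed bounded interval. It converges in $L^2$ to
$$o_\infty=\big(\kappa_2\xi^{\theta-1/2}-\kappa_1\xi^{3/2+\theta}\big)_+.$$
Let $\mathcal C$ be the operator on $(0,\infty)$ with kernel $1/(\xi+\xi')$. The rescaled kernel $\hat L=mL(m\xi,m\xi')$ converges pointwise to that of $\lambda\mathcal C$ and is dominated by a multiple of it. So $\hat L\to\lambda\mathcal C$ strongly.

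By contraction, the equation $Y_\infty=\max(o_\infty,\lambda\mathcal CY_\infty)$ has a unique solution in $L^2$. Moreover,
$$(1-\|L\|)\,\|\hat Y-Y_\infty\|_2\le\|\hat o-o_\infty\|_2+\|\hat e\|_2+\|(\hat L-\lambda\mathcal C)Y_\infty\|_2\longrightarrow0.$$

**Step 3: the string susceptibility.** By (3.12), $\zeta=(1-L)Y-e$ is nonnegative and vanishes where $o$ does. Thus $\hat\zeta$ has uniformly bounded support. It converges in $L^2$ to $\zeta_\infty=(1-\lambda\mathcal C)Y_\infty\ge0$, which is nonzero because $Y_\infty\ge o_\infty$. Now
$$M_k(t_c)-M_k(t)=\tau\langle b_k,\psi\rangle-\tau\langle b_k,Y\rangle,$$
and
$$\langle b_k,Y\rangle=m^{2\theta}\langle\hat\psi^{(k)},\hat\zeta+\hat e\rangle\sim\tau^\theta\kappa^{(k)}\int_0^\infty\xi^{\theta-1/2}\zeta_\infty\,d\xi.$$
This is the expansion in Part 2. The tail of $V$ follows from the Tauberian theorem for Laplace transforms [BGT, Thm. 8.1.6].

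**Step 4: the area law.** Take the functions $\pi_b$ of Lemma A.2. By homogeneity, there is $\beta>0$ such that
$$\kappa_2\int_0^\infty\pi_{\beta\sqrt s}(\xi)\,ds=\kappa_1\xi^{3/2+\theta}.$$
We claim that $Y_\infty$ equals
$$\tilde Y=\kappa_2\int_0^1\big(\xi^{\theta-1/2}-\pi_{\beta\sqrt s}\big)\,ds.$$
By Lemma A.2, $\tilde Y\in L^2$, and $(1-\lambda\mathcal C)\tilde Y$ is nonnegative and vanishes for $\xi>\beta$. In particular $\tilde Y\ge0$. On the other hand,
$$P_\infty:=\tilde Y-\kappa_2\xi^{\theta-1/2}+\kappa_1\xi^{3/2+\theta}=\kappa_2\int_1^\infty\pi_{\beta\sqrt s}\,ds$$
is nonnegative and vanishes for $\xi<\beta$. So $\tilde Y$ solves the limiting equation, which proves the claim.

It follows that $m^{-3/2-\theta}P_t(m\xi)\to P_\infty$ in $L^2_{\rm loc}$, with the uniform bound $C\xi^{3/2+\theta}$. By Lemma A.2 and the identity $(z^\nu K_\nu)'=-z^\nu K_{\nu-1}$ for Bessel functions, the Laplace transform of $P_\infty$ is proportional to $z^{-3/2}K_{1+\theta}(\beta z)$.

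Take $t=t_ce^{-s/k^2}$ and $z=2\sqrt{t_cs}$. Then $(1-m\xi)^{2k-1}\to e^{-z\xi}$, and therefore
$$\mathbb E\,e^{-sV/k^2}=\frac{M_k(t)}{M_k(t_c)}\longrightarrow\frac{\int e^{-z\xi}P_\infty\,d\xi}{\int e^{-z\xi}\kappa_1\xi^{3/2+\theta}d\xi}=\frac2{\Gamma(1+\theta)}\Big(\frac{\beta z}2\Big)^{1+\theta}K_{1+\theta}(\beta z).$$
The constant is fixed by $P_\infty\sim\kappa_1\xi^{3/2+\theta}$ at infinity. This is the Laplace transform of $\beta^2t_c/\mathsf G$, which proves Part 3.

### 3.7. Crossings

*Upper bounds in Part 4.* Let $d\nu=E_x^{1+\theta}dx$ on $[1-1/\ell,1]$. By Part 1,
$$M_k\mathbf 1_{k\ge\ell}\le C\ell^{-1}\int(x^{2k})'\,d\nu.$$
The proof of Lemma 3.6 gives $\partial_x\partial_y\mathcal F(x,y)\le C(E_xE_y)^{-1}$. Together with the bound for three marks, this yields
$$\mathcal N_2\le C\ell^{-2}\Big(\int E^{-1}d\nu\Big)^2\le C\ell^{-4-2\theta},\qquad\mathcal N_3\le C\ell^{-3}\Big(\int E^{-5/3}d\nu\Big)^3\le C\ell^{-4-3\theta}.$$

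*Lower bounds in Part 4.* Since $S(1,1)=1$, the coefficients of $S^p$ are the law of a sum of $p$ independent vectors with mean $(Z,Z)$, where $Z=1+O(\epsilon)$. The two coordinates have equal parity. Appending the step $hxy$ changes that parity, at the cost of a factor $h\ge\frac12$. The law of large numbers gives, for large $\ell$,
$$\sum_{p=4\ell}^{5\ell+1}\ \sum_{\substack{i,j\in[2\ell,7\ell]\\ i,j\text{ even}}}[x^iy^j]S^p\ge c\ell.\tag{3.13}$$
The term $\mathfrak n\sum_pS^p/p$ of $\mathcal F(x,y)$ now gives $\mathcal N_2\ge c\ell^{-2(2+\theta)}$.

For $\mathcal N_3$, use the figure-eight skeleton with one crossing and three marked sites. Its weight is a positive multiple of $G(x,y)G(x,z)$. Applying (3.13) to both propagators gives $\mathcal N_3\ge c\ell^2\ell^{-3(2+\theta)}$. This completes the proof of Theorem 2.3. ∎

*Proof of Proposition 2.4.* Let $\Theta(x)=\sum_kM_k[y^{2k}]G(x,y)$. Closing two adjacent legs of a crossing into a tadpole shows that $S(x,y)-w_\times\Theta(x)$ has nonnegative coefficients.

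Placing one tadpole inside another gives $S(0,0)\ge w_\times^2\sum_jM_j[x^{2j}]\Theta$. Moreover $S(0,0)<\infty$, because its diagrams can be inserted into a loop with two $ABAB$ vertices inside a disk, and the $M_k$ are finite. Hence $\Theta$ converges for $|x|<\Lambda$.

For $0<x<\Lambda$ we thus have $0<\Theta'(x)<\infty$, and
$$\Theta'(x)=\sum_kM_k[y^{2k}]\big(G^2\partial_xS\big)\ge w_\times\Theta'(x)\,\mathsf B(x).$$
Dividing by $\Theta'(x)$ proves the claim. ∎

## 4. Conclusion

Near the rigid model, the dilute critical point persists under all sufficiently small even interactions with nonnegative weights, including those that make loops cross or branch. The reason is visible in the Hessian. The leading singularity of its $\boxtimes$-component keeps the bare coefficient $\mathfrak n$, and the exponent is then fixed by $2\cos\pi\theta=\mathfrak n$.

The result is planar, and it concerns tails of the area rather than individual coefficients. We have not studied the uniqueness of $g_c$ or identified this point with a fixed point of a truncated flow. The case $\mathfrak n=2$, where crossings are predicted to be marginal, and the phase that replaces the dense one remain open.

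## Appendix A. On the operator $\mathcal C$

Recall that $\mathcal Cu^{-a}=(\pi/\sin\pi a)\,u^{-a}$ for $0<a<1$, and that $\lambda\pi=\cos\pi\theta$.

**Lemma A.1.** *Let $K$ be a nonnegative kernel on $(0,1)^2$ with $K=\lambda/(u+v)+O((u+v)^{\delta-1})$. Let $F\in L^2(0,1)$ satisfy $F=b+KF$ with $|b|\le Cu^{2\delta-1/2}$. Then, for $\theta<\theta'<2\delta$,*
$$F=\kappa u^{\theta-1/2}+O(u^{\theta'-1/2}).$$
*If $b\ge0$ and $F>0$, then $\kappa>0$.*

*Proof.* Extend $F$ by zero and put $b_1=F-\lambda\mathcal CF$ on $(0,\infty)$. By Cauchy–Schwarz, $b_1=O(u^{\delta-1/2})$ for $u<1$ and $b_1=O(1/u)$ for $u>1$.

In the variable $\log u$, the operator $\mathcal C$ is a convolution with Fourier multiplier $\pi/\cosh\pi\omega$. Hence $(1-\lambda\mathcal C)^{-1}=1+\mathcal G$, where $\mathcal G$ has multiplier $\cos\pi\theta/(\cosh\pi\omega-\cos\pi\theta)$. Its kernel is
$$\mathcal G(u,v)=\frac{\cot\pi\theta}{\pi\sqrt{uv}}\,\frac{\sinh((1-\theta)\log(u/v))}{\sinh\log(u/v)}\le\frac C{\sqrt{uv}}\min\Big(\frac uv,\frac vu\Big)^\theta.$$
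Since $\delta<\theta$, we get $F=O(u^{\delta-1/2})$. This improves the bound on $b_1$ to $O(u^{2\delta-1/2})$ for $u<1$. The expansion now follows from
$$\Big|\mathcal G(u,v)-\frac{\cot\pi\theta}{\pi\sqrt{uv}}\Big(\frac uv\Big)^\theta\Big|\le\frac C{\sqrt{uv}}\Big(\frac uv\Big)^{\theta'}.$$

Suppose that $b\ge0$, $F>0$ and $\kappa=0$. Choose $\theta''\in(\theta,\theta')$ and put
$$\chi(u)=\big((u/u_0)^{-1/2-\theta''}-(u/u_0)^{-1/2}\big)_+.$$
Then $0<\int\chi F<\infty$. Applying $\mathcal C$ to the function inside the parentheses shows that $\mathcal C\chi\ge(\pi/\cos\pi\theta'')\chi$. Given $\eta>0$, for small $u_0$ we have $K\ge(1-\eta)\lambda/(u+v)$ on $(0,u_0)^2$. Consequently
$$\int\chi F\ge(1-\eta)\frac{\cos\pi\theta}{\cos\pi\theta''}\int\chi F,$$
which is false for small $\eta$. ∎

**Lemma A.2.** *Let $\Pi$ be the multiple of the Legendre function $\mathsf P_{\theta-1/2}$ with $\Pi(\xi)\sim\xi^{\theta-1/2}$ at infinity. Put $\pi_b(\xi)=b^{\theta-1/2}\Pi(\xi/b)\mathbf 1_{\xi>b}$. Then:*

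- *$\pi_b\ge0$ and $\|\xi^{\theta-1/2}-\pi_b\|_2=Cb^\theta$;*
- *$(1-\lambda\mathcal C)(\xi^{\theta-1/2}-\pi_b)$ is positive for $\xi<b$ and zero for $\xi>b$;*
- *$\int e^{-z\xi}\pi_b\,d\xi=Cz^{-1/2}b^\theta K_\theta(bz)$.*

*Proof.* The function $\Pi$ is positive on $[1,\infty)$ and equals $\xi^{\theta-1/2}+O(\xi^{-\theta-1/2})$. We also have $\lambda\mathcal C\xi^{\theta-1/2}=\xi^{\theta-1/2}$. The rest follows by scaling from the classical formulas, valid for $-1<\nu<0$ and $\xi>1$,
$$\int_1^\infty\frac{\mathsf P_\nu(\xi')}{\xi+\xi'}\,d\xi'=-\frac\pi{\sin\pi\nu}\mathsf P_\nu(\xi),\qquad\int_1^\infty e^{-z\xi}\mathsf P_\nu(\xi)\,d\xi=\sqrt{\frac2{\pi z}}\,K_{\nu+1/2}(z).\qquad∎$$
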